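# Which Divergences Admit Fast Reward Updates in Inverse Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) by distribution matching alternates between updating a reward and solving the RL problem that it defines. For the reverse KL divergence, interpolating between the old reward and a log-density ratio has recently been interpreted as a natural-gradient-style step. This leaves open whether a better update exists, and what happens under other $f$-divergences. We answer both questions for deterministic algorithms whose guarantees do not depend on the size of the MDP. The answer is governed by $c(t)=tf''(t)$, the curvature of the divergence relative to the Fisher metric. Among divergences with monotone $c$, a uniform linear rate is possible if and only if $c$ is bounded. In that case the interpolation update is *exactly* minimax optimal for state matching, including the constant, for every number of RL solves. The same holds for state-action matching under the reverse KL, which is strictly faster than every other divergence in the class. Finally, we determine the number of RL solves, up to logarithms, for the Jensen–Shannon divergence and all $\alpha$-divergences. It is logarithmic in the inverse accuracy for the reverse KL, polynomial for the Hellinger distance, and unbounded for the forward KL and $\chi^2$ divergences.

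## 1 Introduction

Maximum causal entropy IRL [Ziebart et al., 2010] seeks a reward whose soft-optimal policy reproduces an expert's behaviour. In its distribution-matching form, it maximises entropy minus $\beta$ times a divergence between the occupancies $\rho_\pi$ and $\rho_E$ of agent and expert. For the reverse KL divergence, Arenz et al. [2016] proposed the function-space update

$$r^{(i+1)}=(1-\epsilon)\,r^{(i)}+\epsilon\beta\log\big(\rho_E/\rho_{\pi^{(i)}}\big),\tag{1}$$

where $\pi^{(i)}$ is soft-optimal for $r^{(i)}$. Diwan, Peters and Arenz [2026] showed that (1) is a dual gradient step preconditioned by an averaged Fisher matrix. They compared it with an ideal preconditioner that cannot be computed, and named general $f$-divergences as future work. We compare it with every update that can be computed from RL solves. Our starting point is the following observation.

> *An RL solve reveals the mistakes of the actions that the policy prefers. The mistakes of less likely actions can be hidden completely behind them. Nesting this effect forces any algorithm to uncover the MDP one level at a time, at exactly the pace of update (1).*

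The depth to which mistakes can be nested depends on how sharply the divergence penalises them. This makes the choice of divergence a question of computational complexity, with the answers in Table 1.

| Divergence | $c(t)$ | RL solves needed for accuracy $\delta$ |
|---|---|---|
| Reverse KL | $1$ | $\Theta(H\log(\beta/\delta))$, exact value in Theorem 6.1 |
| Jensen–Shannon | $2/(1+t)$ | $\tilde\Theta(\beta H)$ |
| Squared Hellinger | $t^{-1/2}$ | $\tilde\Theta(\beta^2H/\delta)$ |
| $\alpha$-divergence, $0<\alpha<1$ | $t^{\alpha-1}$ | $\tilde\Theta\big(\beta H(\beta/\delta)^{1/\alpha-1}\big)$ |
| Forward KL, and all $\alpha\le0$ | $t^{\alpha-1}$ | no finite bound |
| Pearson $\chi^2$, and all $\alpha>1$ | $t^{\alpha-1}$ | no finite bound |

**Table 1.** Minimax complexity of state-action matching when the optimal policy is within expected KL divergence 1 of the uniform policy. Here $H=1/(1-\gamma)\ge2$, $\beta\ge1$, and $\delta$ is below a constant depending on $f$. The notation $\tilde\Theta$ hides logarithms of $\beta H/\delta$ and constants depending on $f$.

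**Original Contributions.**

- In Section 3, we extend (1) to every divergence of bounded relative curvature and derive its linear rate. This step uses established mirror descent arguments and needs no exponential-family assumption.
- In Section 4, we prove our main result, a lower bound for all deterministic algorithms. It characterises the divergences that admit a uniform linear rate. It also shows that no momentum, line-search or quasi-Newton scheme improves the worst-case guarantee of (1), even by a constant factor.
- In Section 6, we derive Table 1. For the Hellinger distance and its relatives, a function-space update with truncated curvature is optimal up to logarithms.

## 2 Background

**Notation.** We write $\mathrm{kl}(t)=t\log t-t+1$ and use $\mathcal H$ for Shannon entropy. For a discount factor $\gamma\in(0,1)$, let $H=1/(1-\gamma)$ and $\Gamma=\gamma/(1-\gamma)=H-1$.

**Preliminaries.** We consider finite MDPs $(\mathcal S,\mathcal A,d_0,\mathcal P,\gamma)$ in which every state is reachable. A policy $\pi$ has normalised state occupancy $d_\pi$ and state-action occupancy $\rho_\pi(s,a)=d_\pi(s)\pi(a|s)$. They satisfy the flow equation $d_\pi=(1-\gamma)d_0+\gamma\mathcal P^\top\rho_\pi$. We measure distances between policies by

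$$D(\pi\|\pi')=\mathbb E_{s\sim d_\pi}\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$

A reward $r$ has soft values $Q_r=r+\gamma\mathcal PV_r$ and $V_r(s)=\log\sum_ae^{Q_r(s,a)}$, and soft-optimal policy $\pi_r=e^{Q_r-V_r}$. In particular, $\pi_0$ is uniform. Let $\mathcal V(r)=(1-\gamma)\langle d_0,V_r\rangle$. Substituting $r=\log\pi_r+V_r-\gamma\mathcal PV_r$ and using the flow equation gives, for every $\pi$,

$$\langle r,\rho_\pi\rangle+\mathbb E_{d_\pi}[\mathcal H(\pi)]=\mathcal V(r)-D(\pi\|\pi_r).\tag{2}$$

**IRL by $f$-Divergence Minimisation.** We treat two settings together. In *state-action matching*, $\iota=1$ and $q_\pi=\rho_\pi$. In *state matching*, $\iota=0$ and $q_\pi=d_\pi$. Given a target distribution $q_E$ of full support and $\beta>0$, the objective is

$$\mathcal J(\pi)=\mathbb E_{d_\pi}[\mathcal H(\pi)]-C(q_\pi),\qquad C(q)=\beta\sum q_E\,f(q/q_E).\tag{3}$$

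The reverse KL corresponds to $f=\mathrm{kl}$. As in Arenz and Neumann [2020], the expert need not act in the agent's MDP. Proposition 4.5 treats experts that do.

The optimal occupancy is unique by strict concavity. We write $\pi^\star$ for the optimal policy, $\mathcal J^\star=\mathcal J(\pi^\star)$, and $D^\star=D(\pi^\star\|\pi_0)$. For rewards on the matched space, the dual is

$$\mathcal G(r)=\mathcal V(r)+C^{\rm conj}(-r)\ge\mathcal J^\star,$$

where the convex conjugate is taken over probability distributions.

## 3 Function-Space Reward Updates for General Divergences

### 3.1 Assumptions

**Assumption 3.1 (Smooth Divergence).**- The function $f$ is twice continuously differentiable on $(0,\infty)$, with $f''>0$.
- It is normalised by $f(1)=f'(1)=0$, and $f(0)\in(0,\infty]$ is defined as a limit.

We call $c(t)=tf''(t)$ the *relative curvature*, and set $c_-=\inf c$ and $c_+=\sup c$. The Hessian of $C$ is the Fisher metric $\mathrm{diag}(1/q)$ multiplied entrywise by $\beta c(q/q_E)$. The reverse KL is thus, up to scale, the only $f$-divergence whose geometry is exactly the Fisher geometry.

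### 3.2 Reward Update Analysis

Let $g_\pi=-\beta f'(q_\pi/q_E)$. The general form of (1) is

$$r^{(0)}=0,\qquad\pi^{(i)}=\pi_{r^{(i)}},\qquad r^{(i+1)}=(1-\epsilon)\,r^{(i)}+\epsilon\,g_{\pi^{(i)}}.\tag{4}$$

Computing $r^{(T)}$ takes $T$ RL solves. Our bounds use the quantities

$$\mu=1+\iota\beta c_-,\qquad L=1+\beta c_+(\iota+\Gamma),\qquad E_T(K)=\frac{\mu}{(1+\mu/K)^T-1},$$

with $E_T(\infty)=\infty$.

**Lemma 3.2 (Curvature in Policy Space).** *Let $c_+<\infty$, let $\pi'$ have full support, and put $\mathcal B(\pi,\pi')=C(q_\pi)-C(q_{\pi'})+\langle g_{\pi'},q_\pi-q_{\pi'}\rangle$. Then*

$$(\mu-1)\,D(\pi\|\pi')\le\mathcal B(\pi,\pi')\le(L-1)\,D(\pi\|\pi').$$

**Theorem 3.3 (Linear Convergence).** *Let $c_+<\infty$ and $\epsilon=1/L$. For every policy $\pi$ and every $T\ge1$, update (4) satisfies*

$$\mathcal J(\pi)-\mathcal J(\pi^{(T)})\le E_T(L-\mu)\,D(\pi\|\pi_0).$$

*Moreover, the saddle point residual $\mathcal G(r^{(i)})-\mathcal J(\pi^{(i)})$ contracts by the factor $1-\epsilon$ at every iteration.*

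The first bound has the form obtained by Lu et al. [2018] for relatively smooth optimisation. For tabular rewards and exact RL solves, the second removes the non-vanishing residual in the convergence bound of Diwan, Peters and Arenz [2026].

## 4 The Limits of Reward Updates

In Euclidean optimisation, momentum replaces the condition number $L/\mu$ by its square root. We now ask whether any comparable improvement is available here.

### 4.1 Assumptions & Remarks

An *RL call* submits any reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ and receives the exact $\pi_r$, $Q_r$, $V_r$ and $\rho_{\pi_r}$. A *$T$-call algorithm* knows everything about the instance except $\mathcal P$. It makes $T\ge1$ adaptive calls and outputs a reward $\hat r$. It is deterministic and computationally unrestricted. Every policy of full support equals $\pi_r$ for $r=\log\pi$, so the algorithm can also query and output such policies.

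Fix $f,\beta,\gamma,\iota$. The *minimax error* $\mathcal R(T)$ is the infimum of all $\mathcal R$ for which some $T$-call algorithm guarantees

$$\mathcal J^\star-\mathcal J(\pi_{\hat r})\le\mathcal R\cdot D^\star$$

on every finite instance. Theorem 3.3 gives $\mathcal R(T)\le E_T(L-\mu)$. From here on, we make one further assumption.

**Assumption 4.1 (Monotone Curvature).** The function $c$ is non-increasing or non-decreasing.

This holds for every divergence in Table 1, and for the Jeffreys divergence.

### 4.2 Minimax Analysis

**Theorem 4.2 (Minimax Error).** *For all $\beta>0$, $\gamma\in(0,1)$ and $T\ge1$,*

$$E_T(\beta\Gamma c_+)\;\le\;\mathcal R(T)\;\le\;E_T\big(\beta\Gamma c_++\iota\beta(c_+-c_-)\big),$$

*where both sides are infinite if $c_+=\infty$. In particular:*

1. *If $c$ is bounded, $\mathcal R(T)$ decays geometrically. Otherwise $\mathcal R(T)=\infty$ for every $T$.*
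2. *For state matching with bounded $c$, the two sides coincide, and update (4) is exactly minimax optimal.*
3. *For state-action matching under the reverse KL, update (1) with $\epsilon=1/(1+\beta H)$ is exactly minimax optimal, and*

$$\mathcal R(T)=\frac{(1+\beta)\,\lambda^T}{1-\lambda^T},\qquad\lambda=\frac{\beta\gamma}{\beta+1-\gamma}.$$

In the remaining cases, the two arguments of $E_T$ differ by a factor of at most $1/\gamma$.

**Corollary 4.3 (The Fastest Divergence).** *Consider state-action matching, and fix the scale of the divergence by $f''(1)=1$. Every $f\ne\mathrm{kl}$ satisfies*

$$\liminf_{T\to\infty}\mathcal R(T)^{1/T}>\frac{\beta\gamma}{\beta+1-\gamma}.$$

**Remark 4.4.** Our lower bounds still hold if each of the $T$ calls is replaced by a round of $n$ parallel calls, for any fixed $n$.

**Proposition 4.5 (Realisable Experts).** *For state matching with any $f$, and for state-action matching under the reverse KL, the lower bounds of this paper remain valid when $q_E$ must be the occupancy of a policy in the same MDP.*

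#### 4.2.1 Connection to the Ideal Preconditioner

The hard MDP contains a single decision. Its actions form $T+1$ classes of decoys and one good class, each much smaller than the last. Decoy class $i$ sends almost all of its probability to a fraction $e^{-\ell_i}$ of the states, whereas the target is uniform.

Class $i$ can hide behind class $i-1$ once it is about $e^{\ell_i}$ times smaller. Up to scale and lower-order terms, committing to class $i$ therefore costs

$$\mu(\ell_1+\dots+\ell_i)+K\ell_i,\qquad K=\beta\Gamma c_+.$$

The first term pays for concentrating on the class and the second for missing the target. All decoys are equally bad when $\ell_i/\ell_{i-1}=K/(K+\mu)$. For the reverse KL, this ratio is precisely the rate $\lambda$ of update (1). *In the worst case, no preconditioner computed from RL solves makes better use of them than the convex interpolation does.*

## 5 Related Work

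Prior work falls into two groups: convergence guarantees for particular IRL methods, and lower bounds for abstract optimisation problems.

**Reward Updates & Divergences in IRL.** Update (1) is due to Arenz et al. [2016]. Arenz and Neumann [2020] obtain monotone improvement for reverse-KL imitation by a bound-optimisation argument, and Diwan et al. [2026] combine (1) with trust-region policy steps. Diwan, Peters and Arenz [2026] prove an $O(T^{-1/2})$ bound up to a fixed residual. Their bound on the KL divergence between state occupancies is the main ingredient of Lemma 3.2. Conditional entropy was studied as a mirror map for MDPs by Neu et al. [2017].

Other divergences are used by Ho and Ermon [2016] and Ghasemipour et al. [2020]. Upper bounds on planner calls go back to Abbeel and Ng [2004] and Syed and Schapire [2007]. Swamy et al. [2023] study the exploration cost inside each RL solve. The fast rates of Schlaginhaufen and Kamgarpour [2026] and Zhou et al. [2026] count samples. None of these works determines the minimax number of RL solves.

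**Lower Bounds for Mirror Descent.** We use the resisting-oracle method of Nemirovski and Yudin [1983]. Exact minimax values are known for smooth Euclidean optimisation [Drori, 2017; Drori and Taylor, 2022]. Dragomir et al. [2022] show that the $1/T$ rate is optimal under relative smoothness, by constructing the mirror map together with the objective. Aguirre and Ostrovskii [2026] prove an $\Omega(1/T)$ bound for the entropy mirror map with a freely designed objective.

These results do not apply to (3), where the entropy and the divergence are fixed and only a stochastic matrix is hidden. Our nested classes are similar in spirit to those in the distributed lower bounds of Kuhn et al. [2016]. Our splitting step is the standard finite form of Lyapunov's convexity theorem.

## 6 Convergence Analysis

An infinite value of $\mathcal R(T)$ excludes guarantees proportional to $D^\star$, but it does not exclude convergence. Let $T^\star(\delta)$ be the least $T\ge1$ for which some $T$-call algorithm achieves $\mathcal J^\star-\mathcal J(\pi_{\hat r})\le\delta$ on every instance with $D^\star\le1$.

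**Theorem 6.1 (Reverse KL).** *For $f=\mathrm{kl}$ and every $\delta>0$,*

$$T^\star(\delta)=\left\lceil\frac{\log(1+\mu/\delta)}{\log\big(1+\mu/(\beta\Gamma)\big)}\right\rceil,\qquad\mu=1+\iota\beta.$$

For the next result, note that $f(0)=\int_0^1c(t)\,dt$. When this is finite and $0<\omega\le f(0)$, define $t_f(\omega)\in(0,1]$ by $\int_0^{t_f(\omega)}c(t)\,dt=\omega$.

**Theorem 6.2 (Integrable Curvature).** *Let $c$ be non-increasing, with $f(0)<\infty$ and $\iota c_-=0$. Let $\gamma\ge1/2$ and $\delta\le\min\{1,\beta f(0)/128\}$. Then $T=T^\star(\delta)$ satisfies*

$$T\le\left\lceil\Big(1+\frac{\delta H}{2\,t_f(\delta/(2\beta))}\Big)\log\Big(1+\frac2\delta\Big)\right\rceil$$

*and*

$$(T+1)\log\frac{8(T+1)}{t_f(64\delta/\beta)}+3\;\ge\;\frac{2\delta H}{t_f(128\delta/\beta)}.$$

*The upper bound is attained by update (4) after truncating $c$ at its value at $t_f(\delta/(2\beta))$.*

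**Theorem 6.3 (No Uniform Convergence).** *We have $T^\star(\delta)=\infty$ for every $\delta>0$ in either of two cases: $c$ is non-decreasing and unbounded, or $\inf_{0<t\le1}t\,c(t)>0$.*

For $0<\alpha<1$ we have $t_f(\omega)=(\alpha\omega)^{1/\alpha}$. For Jensen–Shannon, $\omega/2\le t_f(\omega)\le\omega$. Substituting these values completes Table 1.

## 7 Discussion & Limitations

For guarantees that do not depend on the size of the MDP, the reverse-KL interpolation update cannot be improved. Its advantage over other divergences also has a precise source. Its curvature agrees with the Fisher metric at every density ratio. Curvature that vanishes at one end, as for Jensen–Shannon, costs a factor $\beta$ in state-action matching. Curvature that diverges at one end makes a uniform linear rate impossible.

Several limitations remain. The lower bounds concern deterministic algorithms that access the dynamics only through RL calls, and the upper bounds assume exact calls and unrestricted rewards. The hard instances are large. For the Jensen–Shannon and Hellinger bounds, $\log|\mathcal A|$ is of order $T$ up to logarithms, as for a discretised action space of that dimension. The exact constants need larger instances still, and for divergences other than the reverse KL they may need very small $D^\star$. Faster methods on small MDPs are not excluded. Finally, our state-action lower bounds for divergences other than the reverse KL use targets that need not be realisable, and we prove no lower bound for non-monotone curvature.

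## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- J. Aguirre and D. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- O. Arenz, H. Abdulsamad and G. Neumann. Optimal control and inverse optimal control by distribution matching. *IROS*, 2016.
- O. Arenz and G. Neumann. Non-adversarial imitation learning and its connections to adversarial methods. arXiv:2008.03525, 2020.
- A. Diwan, J. Peters and O. Arenz. A geometric perspective on reward function updates in inverse reinforcement learning. *NeurIPS*, 2026.
- A. Diwan, D. Tateo, C. Mower, H. Bou Ammar, J. Peters and O. Arenz. Trust region inverse reinforcement learning: explicit dual ascent using local policy updates. *ICML*, 2026.
- R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.
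- Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 2017.
- Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.
- S. Ghasemipour, R. Zemel and S. Gu. A divergence minimization perspective on imitation learning methods. *CoRL*, 2020.
- J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.
- F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 2016.
- H. Lu, R. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
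- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- G. Swamy, D. Wu, S. Choudhury, J. A. Bagnell and Z. S. Wu. Inverse reinforcement learning without reinforcement learning. *ICML*, 2023.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- H. Zhou, S. Li, A. Braverman and W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
- B. Ziebart, J. A. Bagnell and A. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

## A Section 3 Proofs

**Proof of Lemma 3.2.** Both $f-c_-\mathrm{kl}$ and $c_+\mathrm{kl}-f$ are convex. Comparing Bregman divergences gives

$$\beta c_-\mathrm{KL}(q_\pi\|q_{\pi'})\le\mathcal B(\pi,\pi')\le\beta c_+\mathrm{KL}(q_\pi\|q_{\pi'}).$$

Write $D=D(\pi\|\pi')$. The chain rule gives $\mathrm{KL}(\rho_\pi\|\rho_{\pi'})=\mathrm{KL}(d_\pi\|d_{\pi'})+D$. The flow equation, joint convexity and data processing give $\mathrm{KL}(d_\pi\|d_{\pi'})\le\gamma\,\mathrm{KL}(\rho_\pi\|\rho_{\pi'})$. Hence $\mathrm{KL}(d_\pi\|d_{\pi'})\le\Gamma D$, and so

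$$\iota D\le\mathrm{KL}(q_\pi\|q_{\pi'})\le(\iota+\Gamma)D.\qquad\square$$

**Proof of Theorem 3.3.** Let $g=g_{\pi^{(i)}}$. Since $-g$ is the gradient of $C$ at $q_{\pi^{(i)}}$,

$$-C(q_\pi)=\langle g,q_\pi\rangle+C^{\rm conj}(-g)-\mathcal B(\pi,\pi^{(i)}).$$

By (4), $g=Lr^{(i+1)}-(L-1)r^{(i)}$. Applying (2) to both rewards gives, for every $\pi$,

$$\mathcal J(\pi)=k_i-L\,D(\pi\|\pi^{(i+1)})+(L-1)\,D(\pi\|\pi^{(i)})-\mathcal B(\pi,\pi^{(i)}),$$

where $k_i=C^{\rm conj}(-g)+L\mathcal V(r^{(i+1)})-(L-1)\mathcal V(r^{(i)})$. Taking $\pi=\pi^{(i)}$ and $\pi=\pi^{(i+1)}$, and using Lemma 3.2, we obtain

$$\mathcal J(\pi^{(i)})\le k_i\le\mathcal J(\pi^{(i+1)}).\tag{5}$$

Let $\lambda=1-\mu/L$. For general $\pi$ and $i<T$, Lemma 3.2 and (5) give

$$\mathcal J(\pi)-\mathcal J(\pi^{(T)})\le L\big[\lambda D(\pi\|\pi^{(i)})-D(\pi\|\pi^{(i+1)})\big].$$

Multiply by $\lambda^{-(i+1)}$ and sum over $0\le i<T$. The right side telescopes to at most $L\,D(\pi\|\pi_0)$. The weights sum to $(\lambda^{-T}-1)L/\mu$. This proves the first claim.

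Convexity of $C^{\rm conj}$ gives $\mathcal G(r^{(i+1)})\le(1-\epsilon)\mathcal G(r^{(i)})+\epsilon k_i$. Together with (5),

$$\mathcal G(r^{(i+1)})-\mathcal J(\pi^{(i+1)})\le(1-\epsilon)\big(\mathcal G(r^{(i)})-k_i\big)\le(1-\epsilon)\big(\mathcal G(r^{(i)})-\mathcal J(\pi^{(i)})\big).\qquad\square$$

## B Section 4 Proofs

For $h\in\mathbb R^N$, let $\mathbb E[h]$ be the average of its entries. A *density* is a vector $x\ge0$ with $\mathbb E[x]=1$. We write $\mathrm{KL}(x)=\mathbb E[\mathrm{kl}(x)]$ and use the variational inequality

$$\mathrm{KL}(x)\ge\mathbb E[xh]-\log\mathbb E[e^h].\tag{6}$$

### B.1 The Hard Instances

The MDP has $N$ actions, a root $s_0$, $N$ absorbing leaves, and one further absorbing state $z$. Fix $u,v>0$ and $0<m\le\frac12\min\{1,u,v\}$, and put $\sigma=m(1-\gamma)$.

The initial state is $s_0$ with probability $m$ and $z$ otherwise. At the root, action $a$ leads to leaf $s$ with probability $P(a,s)/N$, where each $P(a,\cdot)$ is a density. Only $P$ is unknown.

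The target gives mass $\sigma/u$ to the root, mass $m\gamma/(vN)$ to each leaf, and the rest to $z$. For state-action matching, it is uniform over actions.

A policy has *root density* $x=N\pi(\cdot|s_0)$ and *load* $p_x=\frac1N\sum_ax(a)P(a,\cdot)$. Define non-negative convex functions $\phi,\psi$ that vanish at $1$, together with their first derivatives, by

$$t\phi''(t)=1+\iota\beta c(ut),\qquad t\psi''(t)=\beta\Gamma c(vt).$$

Let $\Phi(x)=\mathbb E[\phi(x)]+\mathbb E[\psi(p_x)]$ and $\Phi^\star=\min_x\Phi(x)$. Note that $\phi\ge\mu\,\mathrm{kl}$.

**Lemma B.1 (Reduction).** *Every policy with root density $x$ satisfies $\mathcal J^\star-\mathcal J(\pi)\ge\sigma(\Phi(x)-\Phi^\star)$. Moreover, $D^\star\le\sigma\Phi^\star/\mu$.*

*Proof.* Actions away from the root do not affect the dynamics. Making them uniform maximises the entropy and, by Jensen's inequality, does not increase $C$. The root has occupancy $\sigma$, and leaf $s$ has occupancy $\sigma\Gamma p_x(s)/N$. For policies that are uniform away from the root, therefore,

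$$-\mathcal J(\pi)=\text{const}+\sigma\Big(\mathrm{KL}(x)+\frac{\iota\beta}{u}\mathbb E[f(ux)]+\frac{\beta\Gamma}{v}\mathbb E[f(vp_x)]\Big).$$

The bracket differs from $\Phi(x)$ by averages of affine functions of densities, which are constant. This proves the first claim. For the second, $D^\star=\sigma\mathrm{KL}(x^\star)\le\sigma\Phi(x^\star)/\mu$. $\square$

### B.2 Nested Classes

Fix $\eta\in(0,\frac12]$ and a positive probability vector $b=(b_0,\dots,b_{T+1})$, which gives the sizes of the leaf classes. Put $\ell_j=\log(1/b_j)$ and $b_{\min}=\min_jb_j$. A subscript $\ge i$ denotes a tail sum. The sizes $w_0,\dots,w_{T+1}$ of the action classes are defined by

$$w_{\ge0}=1,\qquad w_{\ge i+1}=\tfrac12\eta\,b_{i+1}\,w_{\ge i}\quad(0\le i\le T).$$

Set $X=2/w_{T+1}$. For $0\le i,j\le T+1$, define

$$\bar B_{ij}=\begin{cases}1&j<i,\\ \eta+(1-\eta)\,b_{\ge i}/b_i&j=i,\\ \eta&j>i.\end{cases}$$

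Each row satisfies $\sum_j\bar B_{ij}b_j=1$, and $1\le\bar B_{ii}\le1/b_i$. Let $B_{T+1}=\bar B_{T+1}$, which is the all-ones row. For $i\le T$, let

$$B_i=\big(w_{\ge i}\bar B_i-w_{\ge i+1}\bar B_{i+1}\big)/w_i.$$

Substitution and telescoping give

$$\sum_jB_{ij}b_j=1,\qquad\sum_{i\ge k}w_iB_i=w_{\ge k}\bar B_k,\tag{7}$$

$$B_{ij}=1\ \ (j<i),\qquad B_{ii}\ge\bar B_{ii},\qquad B_{i,i+1}\ge\eta/2,\qquad B_{ij}=\eta\ \ (j\ge i+2).\tag{8}$$

The third property in (8) uses $w_{\ge i+1}\bar B_{i+1,i+1}\le\eta w_{\ge i}/2$. All entries of $B$ thus lie in $[\eta/2,1/b_{\min}]$.

**Fact B.2 (Splitting).** *Let $\xi\in[0,1]^N$, $h_1,\dots,h_n\in\mathbb R^N$ and $\theta\in(0,1)$. There is a vector $0\le\xi'\le\xi$ with $\mathbb E[\xi'h_l]=\theta\,\mathbb E[\xi h_l]$ for every $l$, such that $\xi'(a)\in\{0,\xi(a)\}$ for all but $n$ coordinates $a$.*

*Proof.* The constraints define a polytope containing $\theta\xi$. Take any vertex. $\square$

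**Lemma B.3 (Resisting Oracle).** *Fix the parameters above and a $T$-call algorithm. For every $N\ge(T+2)^2/(\eta\min\{b_{\min},w_{T+1}\})$, there is a matrix $P$ with entries in $[\eta/2,1/b_{\min}]$ for which the root density $x$ of the algorithm's output satisfies the following.*

1. *At least a fraction $1/X$ of the actions have $P(a,\cdot)\equiv1$.*
2. *The load $p_x$ equals $\eta$ on at least a fraction $(1-\eta)b_{T+1}$ of the leaves.*
3. *For some probability vector $(y_0,\dots,y_T)$,*

$$\mathrm{KL}(x)\ge\sum_{i=0}^Ty_i\sum_{j=1}^i\ell_j-\log(T+1),\qquad\mathrm{KL}(p_x)\ge(1-\eta)^2b_{T+1}\sum_{i=0}^Ty_i\ell_i-\log(T+2).$$

*Proof.* We construct non-negative membership vectors $\xi_0,\dots,\xi_{T+1}$ on the actions and $\zeta_0,\dots,\zeta_{T+1}$ on the leaves. Each family sums to the all-ones vector, with $\mathbb E[\xi_i]=w_i$ and $\mathbb E[\zeta_j]=b_j$. The instance is

$$P(a,s)=\sum_{i,j}\xi_i(a)\,B_{ij}\,\zeta_j(s).$$

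By (7) and (8), its rows are densities with entries in the stated range.

Number the calls $0,\dots,T-1$, and treat the output as call $T$. Before call $k$, only the memberships with index below $k$ have been chosen. These determine the remainders $\xi_{\ge k}$ and $\zeta_{\ge k}$.

*The policy in call $k$.* The submitted reward determines the policy and the soft values at all absorbing states, independently of $P$. Let $V^{(k)}\in\mathbb R^N$ be the values of the leaves. We promise that

$$\frac{\mathbb E[\zeta_jV^{(k)}]}{b_j}=\frac{\mathbb E[\zeta_{\ge k}V^{(k)}]}{b_{\ge k}}\qquad\text{for all }j\ge k.\tag{9}$$

This determines every $U_i=\sum_jB_{ij}\mathbb E[\zeta_jV^{(k)}]$. For $i\ge k$ we have $B_{ij}=1$ when $j<k$, and $\sum_{j\ge k}B_{ij}b_j=b_{\ge k}$. Hence $U_i=\mathbb E[V^{(k)}]$ for all $i\ge k$. The expected next value of action $a$ is therefore

$$\sum_{i<k}\xi_i(a)U_i+\xi_{\ge k}(a)\,\mathbb E[V^{(k)}].$$

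It depends only on choices already made. So do the soft values at the root and the root density $x^{(k)}$.

*The occupancy in call $k$.* We next promise that

$$\frac{\mathbb E[\xi_ix^{(k)}]}{w_i}=\frac{\mathbb E[\xi_{\ge k}x^{(k)}]}{w_{\ge k}}\qquad\text{for all }i\ge k.\tag{10}$$

By (7), the load is then $\sum_j\bar p_j\zeta_j$, where

$$\bar p=\sum_{i<k}\mathbb E[\xi_ix^{(k)}]\,B_i+\mathbb E[\xi_{\ge k}x^{(k)}]\,\bar B_k.\tag{11}$$

By (8), $\bar p_j=\eta$ for every $j>k$. The load is thus determined once $\zeta_k$ is chosen.

*Keeping the promises.* Use Fact B.2 to split $\zeta_k$ from $\zeta_{\ge k}$, with $\theta=b_k/b_{\ge k}$ and test vectors $\mathbf 1,V^{(0)},\dots,V^{(k)}$. Likewise, split $\xi_k$ from $\xi_{\ge k}$, with $\theta=w_k/w_{\ge k}$ and test vectors $\mathbf 1,x^{(0)},\dots,x^{(k)}$. Call $k$ can now be answered. After call $T$, the remainders become $\zeta_{T+1}$ and $\xi_{T+1}$.

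Each split preserves the weighted mean of every test vector in both parts. Hence (9) and (10) hold for all $k$. All answers therefore agree with the final $P$, and the algorithm's run on $P$ is the one we simulated.

*The three claims.* Call an action or leaf *pure* if one of its memberships equals 1. At most $(T+1)(T+2)$ actions are impure, and the same holds for leaves. By the choice of $N$, the pure leaves of class $j$ form a fraction between $(1-\eta)b_j$ and $b_j$. The pure actions of class $T+1$ form a fraction of at least $w_{T+1}/2$. This proves claim 1, and (11) with $k=T$ proves claim 2.

For claim 3, let $y_i=\mathbb E[\xi_ix]$ for $i<T$ and $y_T=\mathbb E[\xi_{\ge T}x]$. Apply (6) with

$$h=\sum_{i<T}\xi_i\log\frac1{w_{\ge i}}+\xi_{\ge T}\log\frac1{w_{\ge T}}.$$

Convexity of the exponential gives $\mathbb E[e^h]\le T+1$. Since $\log(1/w_{\ge i})\ge\sum_{j=1}^i\ell_j$, the first inequality follows.

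For $i\le T$, (8) and (11) give $\bar p_i\ge y_i\bar B_{ii}\ge y_i(1-\eta)b_{T+1}/b_i$. The pure leaves of class $i$ thus receive probability at least $(1-\eta)^2b_{T+1}y_i$. Apply (6) to $p_x$, with $h=\ell_i$ on these leaves and $h=0$ elsewhere. Then $\mathbb E[e^h]\le T+2$, which gives the second inequality. $\square$

For Remark 4.4, make both promises for every call in a round and include all the resulting test vectors. Only the required size of $N$ changes.

**Lemma B.4 (A Good Policy).** *Given $T,\eta,b,v$, one can choose $u$ so that every instance from Lemma B.3 satisfies $\Phi^\star\le\mu\log X+2$. If $c$ is non-increasing, one can take $u\ge1$. If $\iota=0$ or $f=\mathrm{kl}$, every $u$ works.*

*Proof.* Let $x^\circ$ be uniform on the actions in claim 1. Then $x^\circ\le X$ and $p_{x^\circ}\equiv1$. For $\tau\in(0,1)$, the density $x=(1-\tau)x^\circ+\tau$ has entries in $[\tau,X]$, so $\mathrm{KL}(x)\le\log X$. Its load satisfies $|p_x-1|\le\tau/b_{\min}$.

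Choose $\tau$ so small that $\psi\le1$ within this distance of 1. By monotonicity, $c$ tends to $c_-$ at one end of $(0,\infty)$. We can therefore choose $u$ such that $t\phi''(t)\le\mu+1/\log X$ on $[\tau,X]$. Then $\Phi(x)\le(\mu+1/\log X)\log X+1$. $\square$

### B.3 The Minimax Error

**Proof of Theorem 4.2.** The upper bound is Theorem 3.3, since $L-\mu=\beta\Gamma c_++\iota\beta(c_+-c_-)$.

For the lower bound, fix $\eta$ and a finite $K$ with $0<K<\beta\Gamma c_+$. Put $\lambda=K/(K+\mu)$ and $\ell_j=R\lambda^j$ for $0\le j\le T$. Take $R\ge1$ so large that $b_{T+1}=1-\sum_{j\le T}e^{-\ell_j}\ge1-\eta$. Since $(K+\mu)\ell_i=K\ell_{i-1}$,

$$\mu\sum_{j=1}^i\ell_j+K\ell_i=KR\qquad(0\le i\le T).\tag{12}$$

By monotonicity, we can choose $v$ with $\beta\Gamma c\ge K$ on $[v,ve^R]$. Then $\psi\ge K\,\mathrm{kl}$ on $[1,e^R]$, and $\psi\ge0\ge K(\mathrm{kl}-1)$ on $[0,1]$. All loads are at most $1/b_{\min}=e^R$. Choose $u$ by Lemma B.4, take any admissible $m$, and apply Lemma B.3.

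Below, $O(1)$ denotes quantities bounded independently of $R$. Claim 3 and (12) show that the output satisfies

$$\Phi(x)\ge\mu\,\mathrm{KL}(x)+K\,\mathrm{KL}(p_x)-K\ge(1-\eta)^3KR-O(1).\tag{13}$$

Since $\log X=\sum_{j=1}^T\ell_j+O(1)$, Lemma B.4 and (12) give

$$\Phi^\star\le\mu\log X+2=KR(1-\lambda^T)+O(1).\tag{14}$$

Suppose the algorithm guarantees error at most $\mathcal RD^\star$. Lemma B.1 then gives $\Phi(x)\le(1+\mathcal R/\mu)\Phi^\star$. Letting $R\to\infty$ and then $\eta\to0$ yields

$$1\le(1+\mathcal R/\mu)(1-\lambda^T),$$

that is, $\mathcal R\ge E_T(K)$. Finally, let $K\uparrow\beta\Gamma c_+$. $\square$

**Proof of Corollary 4.3.** We have $c_-\le1\le c_+$, and at least one inequality is strict. The case $c_+=\infty$ is immediate. Otherwise Theorem 4.2 bounds the limit inferior from below by

$$\frac{\beta\Gamma c_+}{1+\beta c_-+\beta\Gamma c_+}>\frac{\beta\Gamma}{1+\beta+\beta\Gamma}=\frac{\beta\gamma}{\beta+1-\gamma}.\qquad\square$$

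### B.4 Realisable Experts

**Proof of Proposition 4.5.** Add one action $e$, which is a self-loop except where specified below.

*State matching.* Take $u=1$. Action $e$ moves $s_0$ to $z$, and moves $z$ to a uniformly random leaf. The expert plays $e$ at $s_0$, and plays it with probability $\theta$ at $z$. Its total leaf occupancy is continuous in $\theta$, equals $0$ at $\theta=0$, and is at least $\gamma/2$ at $\theta=1$. Some $\theta$ therefore gives the required value $m\gamma/v\le\gamma/2$.

*State-action matching under the reverse KL.* Take $v=1$ and $u=2/b_0$. The uniform distribution on the original actions has load $p_{\mathbf 1}=\sum_j\bar B_{0j}\zeta_j\le1/b_0$, which depends only on $\zeta_0$. At the root, give $e$ the transition density $(u-p_{\mathbf 1})/(u-1)$, whose entries lie in $[1/2,2]$. The expert plays each original root action with probability $1/(uN)$ and otherwise plays $e$. It is uniform at all other states. Its load is identically 1, as required.

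In both cases, $q_E$ does not depend on the hidden memberships. The value of $e$, and the flow it generates, depend only on quantities already determined in each call. Lemma B.3 thus remains valid, with $x$ now the root density conditioned on the original actions.

It remains to show that Lemma B.1 holds up to $o(1)$ as $N\to\infty$, with all other parameters fixed. This suffices, because our lower bounds follow from limits or strict inequalities. Write

$$F(\pi)=\log(N+1)-\mathcal J(\pi)=D(\pi\|\pi_0)+C(q_\pi).$$

Call a state *special* if $e$ is not a self-loop there. Consider policies that avoid $e$ at special states and are otherwise uniform away from the root. They satisfy $F=F_0+\sigma\Phi(x)+o(1)$, with $F_0$ independent of $N$. Hence $\min F$ is bounded. Outputs whose $F$ exceeds a sufficiently large constant already have the claimed error, so we may restrict to bounded $F$.

Special states have occupancy bounded below, and at each of them

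$$\mathrm{KL}(\pi(\cdot|s)\|\pi_0(\cdot|s))\ge\pi(e|s)\log(N+1)-\log2.$$

Thus $\pi(e|s)=o(1)$ at special states, and $\mathrm{KL}(x)$ is bounded. Now condition $\pi$ on avoiding $e$ there. The resulting state density ratios lie in a fixed compact subset of $(0,\infty)$, by the bounds on $P$. They differ uniformly by $o(1)$ from those of $\pi$. By the chain rule, the KL terms at special states increase by at most $o(1)$. Hence $F(\pi)\ge F_0+\sigma\Phi(x)-o(1)$, which gives the first claim of Lemma B.1.

For the second claim, the optimal policy has full support, and its first-order condition says that it is soft-optimal for $g_{\pi^\star}$.

- For state matching, this reward is bounded, so $\pi^\star(e|s)=O(1/N)$.
- For the reverse KL, the reward is bounded at the leaves. At the root, $\pi^\star$ is then proportional to $\pi_E^{\beta/(1+\beta)}$ up to bounded factors, where $\pi_E$ is the expert. Hence $\pi^\star(e|s_0)=O(N^{-1/(1+\beta)})$.

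In both cases $\pi^\star(e|s)\log N\to0$. Therefore $D^\star=\sigma\mathrm{KL}(x^\star)+o(1)\le\sigma\Phi^\star/\mu+o(1)$. $\square$

## C Section 6 Proofs

**Proof of Theorem 6.1.** Theorem 3.3 achieves accuracy $E_T(\beta\Gamma)$. For the converse, use the instance from the proof of Theorem 4.2 with $v=1$ and $u\ge1$. Choose $m$ so that $\sigma=\mu/(\mu\log X+3)$, which is admissible for large $R$. Then $D^\star<1$.

By Lemma B.1, (13) and (14), the error is bounded below by a quantity that tends to

$$\mu\,\frac{(1-\eta)^3-(1-\lambda^T)}{1-\lambda^T}$$

as $R\to\infty$. Letting $\eta\to0$ and $K\uparrow\beta\Gamma$ shows that accuracy $\delta$ is achievable exactly when $E_T(\beta\Gamma)\le\delta$. Solving for $T$ gives the formula. $\square$

The remaining lower bounds use $b_{T+1}=1/2$ and $b_j=1/(2(T+1))$ for $j\le T$. With this choice,

$$\log X\le\log2+(T+1)\log\frac{4(T+1)}{\eta}.\tag{15}$$

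By claim 2 of Lemma B.3, the output satisfies

$$\Phi(x)\ge\frac{\psi(\eta)}4=\frac{\beta\Gamma}4\int_\eta^1\Big(1-\frac\eta t\Big)c(vt)\,dt.\tag{16}$$

If $c$ is non-increasing and $v\le1$, Lemma B.4 allows $u\ge1$, so we may take $m=v/2$. Then $\sigma=v/(2H)$. Restricting the integral to $t\ge2\eta$ gives

$$\sigma\Phi(x)\ge\frac{\beta\gamma}{16}\int_{2\eta v}^vc(t)\,dt.\tag{17}$$

**Proof of Theorem 6.2.** Here $\mu=1$.

*Upper bound.* Let $t_0=t_f(\delta/(2\beta))$ and $M=c(t_0)$. Monotonicity gives $M\le\delta/(2\beta t_0)$. Let $\tilde f$ be the divergence with relative curvature $\min\{c,M\}$. It agrees with $f$ on $[t_0,\infty)$. For $t<t_0$,

$$0\le f(t)-\tilde f(t)=\int_t^{t_0}\frac{s-t}{s}\,\big(c(s)-M\big)\,ds\le\frac\delta{2\beta}.$$

Its objective therefore satisfies $\mathcal J\le\tilde{\mathcal J}\le\mathcal J+\delta/2$. Apply Theorem 3.3 to $\tilde f$, with comparator $\pi^\star$ and $L\le1+\beta MH\le1+\delta H/(2t_0)$. Since $(1-1/L)^{-T}\ge e^{T/L}$,

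$$\mathcal J^\star-\mathcal J(\pi^{(T)})\le\frac\delta2+\frac1{e^{T/L}-1}.$$

This is at most $\delta$ once $T\ge L\log(1+2/\delta)$.

*Lower bound.* Let $v=t_f(128\delta/\beta)$ and $\eta=t_f(64\delta/\beta)/(2v)$. The integral in (17) equals $64\delta/\beta$, so $\sigma\Phi(x)\ge2\delta$. Since $v\le1$, Lemma B.4 and (15) give

$$\Phi^\star\le(T+1)\log\frac{8(T+1)}{t_f(64\delta/\beta)}+3.$$

If the claimed inequality fails, then $\sigma\Phi^\star<\delta$. By Lemma B.1, the instance has $D^\star<1$ and the algorithm's error exceeds $\delta$. $\square$

**Proof of Theorem 6.3.** Fix $T$.

Suppose first that $c$ is non-decreasing and unbounded. Then $f(0)<\infty$. Take $\eta=1/2$, $u=1$ and $v\ge1$. The density $x^\circ$ from Lemma B.4 has load 1, so $\Phi^\star\le\max_{[0,X]}\phi$. This bound is finite and independent of $v$. Fix $m$ so small that $\sigma\max_{[0,X]}\phi<1$. Then $D^\star<1$. By (16), the error is at least $\sigma\beta\Gamma c(v/2)/32-1$, which is unbounded as $v\to\infty$.

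Suppose instead that $c(t)\ge\kappa/t$ on $(0,1]$ for some $\kappa>0$. Then $c$ is non-increasing, by Assumption 4.1. For every $v\le1$, (17) gives

$$\sigma\Phi(x)\ge\frac{\kappa\beta\gamma}{16}\log\frac1{2\eta}.$$

Choose $\eta$ so that the right side exceeds $\delta+1$. Then choose $v$ so small that $\sigma(\mu\log X+2)<1$. By Lemmas B.1 and B.4, the instance has $D^\star<1$ and the algorithm's error exceeds $\delta$. $\square$
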